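# THE PRODUCTION RATE VARIATION PROBLEM WITH BINARY DEMANDS: MONOTONY AND QUOTA IN POLYNOMIAL TIME, AND AN APPROXIMATION SCHEME FOR TOTAL DEVIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An instance of the PRV problem with $U$ units and $V\ge 2$ variants occupies $O(V\log U)$ bits, but the classical procedures need at least $U$ steps. We construct a sequence whose deviations never exceed $1-1/(2V-2)$, the best bound valid for all instances, and any position of which can be computed in $O(V\log V\log U)$ arithmetic operations. This gives a polynomial-time apportionment method which is house monotone and satisfies quota. By contrast, we show that Balinski and Young's Quota method is NP-hard to evaluate. For the sum of the $c$-th powers of the absolute deviations, with $c$ a fixed positive integer, we obtain a deterministic polynomial-time approximation scheme, again computing the sequence position by position.

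## 1. Introduction

A just-in-time line has to produce $u_i$ units of each of $V$ variants, one unit per cycle, keeping the cumulative output of every variant close to its proportional share. This is the production rate variation (PRV) problem of Miltenburg (1989). Kubiak and Sethi (1991) reduced its total deviation version to an assignment problem, and Steiner and Yeomans (1993) reduced its maximum deviation version to matching. Bautista, Companys and Corominas (1994) extended both results to broad families of objectives and concluded that the problem can be considered well solved.

These procedures are polynomial in $U=\sum_i u_i$, which may be exponential in the length of the data. Brauner and Crama (2004) drew attention to this point. They showed that the decision version for maximum deviation is in co-NP and is polynomial for fixed $V$. Since the sequence itself is too long to list, the natural goal is an algorithm which returns any requested position in polynomial time (Brauner, Crama, Grigoriev and van de Klundert, 2005).

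The obstacle can be seen in the comparison with apportionment made by Bautista, Companys and Corominas.

- Hamilton's method is fast and satisfies quota, that is, it rounds each share up or down. It is not monotone, so its answers need not form a sequence.
- Divisor methods such as Webster's are monotone and fast (Cheng and Eppstein, 2014), but violate quota.
- The methods of Balinski and Young (1975) and Still (1979) have both properties, but assign the units one at a time.

The more recent descriptions of monotone quota methods by Gölz, Peters and Procaccia (2022) and Cembrano et al. (2024) likewise use networks with a layer for each unit.

A stronger guarantee than quota is available. Deviations can always be kept within $1-1/(2V-2)$, and no smaller constant works for all rates (Tijdeman, 1973; Meijer, 1973). The algorithm of Tijdeman (1980) attains this bound, once more unit by unit. Berthé et al. (2024) describe its sequences as codings of translations of a torus, by a partition which depends on the rates. As far as we know, no monotone method satisfying even quota has been shown to run in time polynomial in $V$ and $\log U$.

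This paper gives such a method, with the optimal constant, and uses it to approximate total deviation to any fixed accuracy. Section 2 fixes the model. Section 3 states the results and develops the two algorithms. Section 4 contains examples and Section 5 the conclusions. Two auxiliary results and the hardness proof are in the appendices.

## 2. The PRV problem: description and evaluation of long sequences

Throughout, $V\ge2$, the demands $u_i$ are positive integers written in binary, $r_i=u_i/U$ and $\mathcal V=\{1,\dots,V\}$. For a vector $v$ and $J\subseteq\mathcal V$ we write $v_J=\sum_{i\in J}v_i$ and $\bar J=\mathcal V\setminus J$. Vectors are compared componentwise, and instants are integers.

A *sequence* is a family of integer vectors $x(h)$, $0\le h\le U$, such that

$$x_{\mathcal V}(h)=h \tag{1}$$

and

$$0=x(0)\le x(1)\le\dots\le x(U)=u. \tag{2}$$

Here $x_i(h)$ is the output of variant $i$ up to instant $h$, and (2) is the monotony condition. We consider the objectives

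$$z_m(x)=\max_{i,h}|x_i(h)-r_ih|,\qquad z_S(x)=\sum_{h=1}^U\sum_{i=1}^V|x_i(h)-r_ih|^c ,$$

where $c$ is a fixed positive integer. The cases $c=1,2$ are Miltenburg's absolute and squared deviations.

A deterministic algorithm computes a sequence *pointwise* if, given the data and $h$, it returns $x(h)$. Runs with different $h$ share no memory, yet their answers must belong to one sequence. The variant in position $h$ is read from $x(h)-x(h-1)$, and the position of a given unit is found by binary search.

We need two relaxations of a sequence:

- an *ideal path* is a family of rational vectors $q(h)$ satisfying (1) and (2), for example $q(h)=rh$;
- a *plan* is a family of integer vectors $y(h)$ satisfying (2) only. Its *imbalance* is $E_y(h)=y_{\mathcal V}(h)-h$.

## 3. The PRV problem: determination of sequences in polynomial time

**Theorem 1.** *For every ideal path $q$ there is a sequence $x$ with*

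$$|x_i(h)-q_i(h)|\le 1-\frac1{2V-2}\qquad\forall i,h$$

*which can be computed pointwise with $O(V\log^2U)$ evaluations of $q$ and a number of arithmetic operations polynomial in $V$ and $\log U$. For $q(h)=rh$, it takes $O(V\log V\log U)$ operations in all, on integers of $O(\log U)$ bits.*

Regard the $u_i$ as populations, and give a house of any size $h$ the apportionment $\lfloor h/U\rfloor u+x(h\bmod U)$. This method is house monotone, satisfies quota and runs in polynomial time.

**Theorem 2.** *Fix a positive integer $c$, and let $z^*$ be the minimum of $z_S$. For rational $0<\varepsilon\le1$, a sequence with $z_S(x)\le(1+\varepsilon)z^*$ can be computed pointwise in time*

$$V^{O(1)}\,(\varepsilon^{-1}\log_2 2U)^{O(\min\{V,\ \varepsilon^{-2c-2}\})}.$$

*A number within $\varepsilon z^*$ of $z^*$ can be computed in the same time. The scheme is thus polynomial for fixed $\varepsilon$, and fully polynomial for fixed $V$.*

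**Theorem 3.** *Given $u$ and $h$ in binary, it is NP-hard to compute the apportionment of Balinski and Young's Quota method, however ties are broken.*

Theorem 3 is proved in **Appendix 3**. It shows that, unless P = NP, the classical method has no polynomial implementation.

### 3.1. Maximum deviation: proof of Theorem 1

We fix the output at the middle of the horizon and continue in the half which contains $h$. Each choice must be compatible with exponentially many other instants. We ensure this by maintaining a strengthened form of the Hall-type conditions behind the work of Still and of Brauner and Crama.

Put $\delta=1/(2V-2)$, so that $V\delta\le1$, and

$$L_i(t)=\lceil q_i(t)-1+\delta\rceil,\qquad M_i(t)=\lfloor q_i(t)+1-\delta\rfloor .$$

We require $L(h)\le x(h)\le M(h)$. Both bounds are nondecreasing and, since $1\le2-2\delta<2$,

$$L_i(t)<q_i(t)+\delta,\qquad M_i(t)>q_i(t)-\delta,\qquad L_i(t)\le M_i(t)\le L_i(t)+1. \tag{3}$$

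By (1) and (2), for every set $J$ and $s\le t$,

$$q_J(t)-q_J(s)\le t-s. \tag{4}$$

Let $a<b$ be instants and $X,Y$ integer vectors. We call $(a,X;b,Y)$ *admissible* if

$$X\le Y,\quad X_{\mathcal V}=a,\quad Y_{\mathcal V}=b,\quad L(a)\le X\le M(a),\quad L(b)\le Y\le M(b),$$

and

$$\sum_{i:\,L_i(t)>X_i}\big(q_i(t)+\delta-X_i\big)\le t-a+1\qquad(a\le t\le b), \tag{5}$$

$$\sum_{i:\,M_i(s)<Y_i}\big(Y_i-q_i(s)+\delta\big)\le b-s+1\qquad(a\le s\le b). \tag{6}$$

By (4) and $V\delta\le1$, the quadruple $(0,0;U,u)$ is admissible.

**Proposition.** *If $(a,X;b,Y)$ is admissible and $a<m<b$, there is a vector $Z$ such that $(a,X;m,Z)$ and $(m,Z;b,Y)$ are admissible.*

*Proof.* Let

$$l_i=\max\{X_i,L_i(m)\},\qquad w_i=\min\{Y_i,M_i(m)\}.$$

We have $X\le Y$, $X\le M(m)$ and $L(m)\le Y$. Together with (3), this gives $l_i\le w_i\le l_i+1$.

For $m\le t\le b$ and $a\le s\le m$ define

$$J(t)=\{i:L_i(t)>l_i\},\qquad \alpha(t)=\big\lceil q_{J(t)}(t)+\delta|J(t)|-(t-m)-1\big\rceil ,$$

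$$I(s)=\{i:M_i(s)<w_i\},\qquad \beta(s)=\big\lfloor q_{I(s)}(s)-\delta|I(s)|+(m-s)+1\big\rfloor .$$

The sets $J(t)$ are nested, and so are the sets $I(s)$. We seek an integer vector $l\le Z\le w$ satisfying two families of constraints:

- *lower constraints* $Z_J\ge\alpha$, where $(J,\alpha)$ is $(\emptyset,0)$, $(\mathcal V,m)$, or $(J(t),\alpha(t))$ with $J(t)\ne\emptyset$;
- *upper constraints* $Z_I\le\beta$, where $(I,\beta)$ is $(\emptyset,0)$, $(\mathcal V,m)$, or $(I(s),\beta(s))$ with $I(s)\neq\emptyset$.

*(a) Any such $Z$ proves the proposition.* Clearly $X\le Z\le Y$, $L(m)\le Z\le M(m)$ and $Z_{\mathcal V}=m$. Conditions (5) for $X$ and (6) for $Y$ are inherited by shorter intervals.

The lower constraints give

$$\sum_{i\in J(t)}\big(q_i(t)+\delta-Z_i\big)\le t-m+1 .$$

Every term is positive, since $q_i(t)+\delta>L_i(t)\ge l_i+1\ge Z_i$ on $J(t)$. Also, $J(t)$ contains every $i$ with $L_i(t)>Z_i$. Hence $Z$ satisfies (5) on $[m,b]$.

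In the same way, the upper constraints give $\sum_{i\in I(s)}(Z_i-q_i(s)+\delta)\le m-s+1$. The terms are positive because $Z_i\ge w_i-1\ge M_i(s)$ on $I(s)$, and $I(s)$ contains every $i$ with $M_i(s)<Z_i$. Hence $Z$ satisfies (6) on $[a,m]$.

By **Appendix 1**, the required $Z$ exists provided that every lower constraint and every upper constraint satisfy

$$\alpha-\beta\le w_{J\setminus I}-l_{I\setminus J}. \tag{7}$$

*(b) Every lower constraint satisfies $\alpha+l_{\bar J}\le m$.* This is trivial for $(\mathcal V,m)$. For $(\emptyset,0)$, (3) and (5) give

$$l_{\mathcal V}-a=\sum_{i:\,L_i(m)>X_i}(L_i(m)-X_i)<m-a+1,$$

so the integer $l_{\mathcal V}$ is at most $m$.

For $J=J(t)$, let $K=\{i:L_i(t)>X_i\}\supseteq J$. Outside $K$ we have $l_i=X_i$, and on $K$ we have $l_i\le L_i(t)<q_i(t)+\delta$. By (5),

$$q_J(t)+\delta|J|+l_{\bar J}\le a+\sum_{i\in K}(q_i(t)+\delta-X_i)\le t+1 .$$

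The definition of $\alpha(t)$ now gives the claim.

*(c) Every upper constraint satisfies $\beta+w_{\bar I}\ge m$.* Again $(\mathcal V,m)$ is trivial. For $(\emptyset,0)$, (3) and (6) give

$$b-w_{\mathcal V}=\sum_{i:\,M_i(m)<Y_i}(Y_i-M_i(m))<b-m+1.$$

For $I=I(s)$, let $K=\{i:M_i(s)<Y_i\}\supseteq I$. Outside $K$ we have $w_i=Y_i$, and on $K$ we have $w_i\ge M_i(s)>q_i(s)-\delta$. By (6),

$$q_I(s)-\delta|I|+w_{\bar I}\ge b-\sum_{i\in K}(Y_i-q_i(s)+\delta)\ge s-1,$$

which gives the claim.

*(d) Condition (7) holds.* If $I\cup J=\mathcal V$, then $J\setminus I=\bar I$ and $I\setminus J=\bar J$, so (7) follows from (b) and (c). If $I=J=\emptyset$, it is trivial. There remains the case $1\le|I\cup J|\le V-1$.

If $J\neq\emptyset$, then $J=J(t)$ for some $t$. For $i\in J$ we have $Y_i\ge L_i(t)\ge L_i(m)+1\ge M_i(m)$, so $w_i=M_i(m)$. By (3) and (4),

$$\alpha<q_J(m)+\delta|J|,\qquad w_i>q_i(m)-\delta\quad(i\in J).$$

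If $I\ne\emptyset$, then $I=I(s)$ for some $s$. For $i\in I$ we have $X_i\le M_i(s)\le M_i(m)-1\le L_i(m)$, so $l_i=L_i(m)$. Thus

$$\beta>q_I(m)-\delta|I|,\qquad l_i<q_i(m)+\delta\quad(i\in I).$$

When these inequalities are combined, the terms in $q$ cancel:

$$\alpha-\beta-w_{J\setminus I}+l_{I\setminus J}<\delta\big(|J|+|I|+|J\setminus I|+|I\setminus J|\big)=2\delta|I\cup J|\le1 .$$

The left-hand side is an integer, so it is at most $0$. ∎

With the greedy rule of Appendix 1, we obtain the following procedure for $x(h)$.

**Step 1.** Start from $(a,X;b,Y)=(0,0;U,u)$.

**Step 2.** If $h=a$, return $X$; if $h=b$, return $Y$. Otherwise let $m=\lfloor(a+b)/2\rfloor$ and compute $l$, $w$ and

$$t_i=\min\{t\in[m,b]:L_i(t)>l_i\},\qquad s_i=\max\{s\in[a,m]:M_i(s)<w_i\},$$

with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.

**Step 3.** Set $Z=l$ and take the finite values $t$ of the $t_i$ in increasing order. While $Z_{J(t)}<\alpha(t)$, add a unit to the variant with least $s_i$ among those in $J(t)$ with $Z_i<w_i$, breaking ties by least index. Finally do the same for the constraint $(\mathcal V,m)$.

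**Step 4.** If $h\le m$, replace $(b,Y)$ by $(m,Z)$; otherwise replace $(a,X)$ by $(m,Z)$. Go to Step 2.

We have $J(t)=\{i:t_i\le t\}$ and $I(s)=\{i:s_i\ge s\}$. By (4), $\alpha(t)$ does not increase while $J(t)$ stays constant. The lower constraints omitted in Step 3 are therefore redundant, and Step 3 is exactly the rule of Appendix 1.

The vector computed in an interval of the bisection does not depend on $h$. Every interval $[h,h+1]$ occurs in the bisection with an admissible quadruple. Hence the answers form a single sequence lying between $L$ and $M$.

There are at most $\lceil\log_2U\rceil$ iterations. Each needs $2V$ binary searches and at most $V$ values of $\alpha$. When $q(h)=rh$, each $t_i$ and $s_i$ is found by a division, and the values of $\alpha$ come from partial sums of the sorted rates. Step 3 then takes $O(V\log V)$ operations with a heap. This proves Theorem 1. ∎

### 3.2. Total deviation: proof of Theorem 2

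Because Theorem 1 allows arbitrary ideal paths, it can convert a plan into a nearby sequence (**Appendix 2**). We may therefore replace (1) by a penalty. We then split the variants into small groups and optimize each group separately. The splitting uses affine hashing (Carter and Wegman, 1979), and the optimization uses rounding and dynamic programming in the manner of Ibarra and Kim (1975).

*Parameters.* The reduced denominator $d$ of $r_i$ divides $U$ and is at least 2. The mean distance from $r_ih$ to the nearest integer is thus $\lfloor d^2/4\rfloor/d^2>1/5$. By Jensen's inequality, $z^*\ge5^{-c}UV$. Put

$$B=\lceil16c/\varepsilon\rceil,\qquad \Lambda=cB^{c-1},\qquad \gamma=\frac{\varepsilon}{8\cdot5^c\Lambda},\qquad n=\left\lceil\frac{9(B+1)^2}{\gamma^2}\right\rceil,\qquad \Gamma=\gamma\Lambda UV .$$

Then $n=O(\varepsilon^{-2c-2})$ and $\Gamma\le\varepsilon z^*/8$.

*The penalty.* Let $g(\xi)=|\xi|^c$ for $|\xi|\le B$, and $g(\xi)=B^c+\Lambda(|\xi|-B)$ otherwise. This function is $\Lambda$-Lipschitz and satisfies $g(\xi)\le|\xi|^c$. Moreover,

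$$|\xi|^c\le(1+4/B)^cg(\xi)\le e^{\varepsilon/4}g(\xi)\qquad\text{for }|\xi|\le B+4. \tag{8}$$

For a plan $y$ define

$$P(y)=\sum_{h=1}^U\Big[\sum_i g(y_i(h)-r_ih)+\Lambda|E_y(h)|\Big].$$

Take an optimal sequence $x^*$, and let $y_i^*(h)$ be the point of $[\lfloor r_ih\rfloor-B,\ \lceil r_ih\rceil+B]$ nearest to $x_i^*(h)$. Then $y^*$ is a plan with deviations at most $B+1$. Each unit of this displacement lowers a term $g$ by exactly $\Lambda$ and raises the penalty by at most $\Lambda$. Hence

$$P(y^*)\le P(x^*)\le z^*. \tag{9}$$

*The groups.* For $G\subseteq\mathcal V$ and a partition $\Pi$ of $\mathcal V$, put

$$\psi_G(D)=\sum_{i\in G}g(D_i)+\Lambda|D_G|,\qquad P_\Pi(y)=\sum_{G\in\Pi}\sum_{h=1}^U\psi_G(y(h)-rh).$$

The triangle inequality gives $P\le P_\Pi$. We construct $O(V^2)$ partitions, with groups of size at most $n$, one of which, $\Pi^*$, satisfies

$$P_{\Pi^*}(y^*)\le P(y^*)+\Gamma. \tag{10}$$

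If $V\le n$, a single group suffices. Otherwise choose a prime $p$ with $V\le p\le2V$. Add $p-V$ dummy variants with zero deviation, and identify the variants with $\mathbb Z_p$. Cut $\mathbb Z_p$ into $\lceil p/n\rceil\le3V/n$ blocks of size at most $n$. Our partitions are the images of this one under the maps $j\mapsto\lambda j+\mu$, $\lambda\ne0$, with the dummies then deleted.

Choose the map uniformly at random, fix $h$, and let $D=y^*(h)-rh$. Two distinct points are sent to a uniformly random pair of distinct points, so the corresponding entries of $D$ have nonpositive covariance. If $G$ is the image of a block of size $k$, then $D_G$ has mean $kD_{\mathcal V}/p$ and variance at most $k(B+1)^2$. Consequently

$$\mathbb E\sum_{G\in\Pi}|D_G|\le|D_{\mathcal V}|+\frac{3V}{n}\sqrt n\,(B+1)\le|E_{y^*}(h)|+\gamma V .$$

Summing over $h$ shows that (10) holds on average, and hence for some partition.

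*Rounding.* Let $T$ be the number of binary digits of $U$, and let $N=\lceil4T/\gamma\rceil$. If $h\le U$ has binary digits $h_k$, put

$$\rho_i(h)=\sum_k h_k\,\frac{\lfloor N2^kr_i\rfloor}{N}.$$

Then $0\le r_ih-\rho_i(h)\le\gamma/4<1$. Define $\tilde P_\Pi$ as $P_\Pi$ with $\rho(h)$ in place of $rh$. For every plan,

$$|\tilde P_\Pi(y)-P_\Pi(y)|\le\Gamma/2. \tag{11}$$

We minimize $\tilde P_\Pi$ exactly over the plans with $|y_i(h)-\rho_i(h)|\le B+2$ for all $i,h$. These include $y^*$. The problem separates by groups.

*Optimization of a group.* Restrict all vectors to a group $G$. Take as state $D=y(h)-\rho(h)$, which belongs to

$$\mathcal D=\Big(\tfrac1N\mathbb Z\cap[-B-2,B+2]\Big)^G .$$

Let $2^{\nu(h)}$ be the largest power of 2 dividing $h$. The increment $\rho(h)-\rho(h-1)$ depends only on $\nu(h)$; call it $\Delta_{\nu(h)}$. Define matrices indexed by $\mathcal D$:

$$A_k(D,D')=\begin{cases}\psi_G(D')&\text{if }D'-D+\Delta_k\text{ is a nonnegative integer vector,}\\ \infty&\text{otherwise.}\end{cases}$$

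The plans under consideration correspond exactly to the paths of finite cost from $0$ to $u-\rho(U)$ in the $(\min,+)$ product $A_{\nu(1)}A_{\nu(2)}\cdots A_{\nu(U)}$.

Let $W_0$ be the $(\min,+)$ identity and $W_{k+1}=W_kA_kW_k$. By induction, $W_k$ is the product of the first $2^k-1$ factors. If $U=2^{k_1}+\dots+2^{k_j}$ with $k_1>\dots>k_j$, the whole product equals

$$W_{k_1}A_{k_1}\cdots W_{k_j}A_{k_j}.$$

It is therefore computed with $O(T|\mathcal D|^3)$ operations. In each multiplication we store the first minimizing intermediate state of every entry. This specifies one optimal path, whose state at any instant is recovered by descending through $O(T)$ stored choices.

*The sequence.* Solve all groups of all the partitions, and keep the partition $\Pi$ and plan $y$ with the least value $v=\tilde P_\Pi(y)$. By (9), (10) and (11),

$$P(y)\le P_\Pi(y)\le v+\tfrac\Gamma2\le\tilde P_{\Pi^*}(y^*)+\tfrac\Gamma2\le z^*+2\Gamma\le(1+\varepsilon/4)z^*. \tag{12}$$

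The deviations of $y$ are at most $B+3$. Appendix 2 gives, pointwise, a sequence $x$ with deviations less than $B+4$ and $\sum_i|x_i(h)-y_i(h)|=|E_y(h)|$. By (8) and the Lipschitz property of $g$,

$$z_S(x)\le e^{\varepsilon/4}\sum_{h,i}g(x_i(h)-r_ih)\le e^{\varepsilon/4}P(y)\le e^{\varepsilon/2}z^*\le(1+\varepsilon)z^*.$$

Since $z^*\le z_S(x)$, this chain and (12) also give $(e^{-\varepsilon/4}-\varepsilon/16)z^*\le v\le(1+\varepsilon/4)z^*$. Thus $|v-z^*|\le\varepsilon z^*$.

Finally, $|\mathcal D|\le(2(B+2)N+1)^{\min\{V,n\}}$, and all numbers have polynomial length. This gives the stated running time. ∎

## 4. Examples

The first example, taken from Gölz, Peters and Procaccia (2022), shows the role of (5). Let $u=(1,2,1,2)$, so that $\delta=1/6$. At instant 2 the vector $X=(1,0,1,0)$ has deviations $2/3$, within the permitted $5/6$. It cannot be continued, because variants 2 and 4 both need position 3. Condition (5) rejects it: at $t=3$ the left-hand side is $7/3$ and the right-hand side is $2$.

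Now take the instance of Steiner and Yeomans (1993),

$$V=5,\quad U=20,\quad u=(7,6,4,2,1),\quad\delta=1/8,$$

and suppose that only position 7 is wanted. The first iteration gives $x(10)=(3,3,2,1,1)$. The data of the second, with $a=0$, $m=5$ and $b=10$, are in **Table 1**.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $l_i$ | 1 | 1 | 1 | 0 | 0 |
| $w_i$ | 2 | 2 | 1 | 1 | 1 |
| $t_i$ | 6 | 7 | 10 | 9 | $\infty$ |
| $s_i$ | 3 | 3 | 0 | 1 | 2 |

**Table 1**

The values of $\alpha$ at $t=6,7,9,10$ are $1,2,3,4$. The constraint at $t=9$ adds a unit to variant 4, and the final constraint adds one to variant 5. Thus $x(5)=(1,1,1,1,1)$. Two further iterations give $x(7)=(2,2,1,1,1)$ and $x(6)=(2,1,1,1,1)$, so position 7 holds variant 2.

The largest deviation at instant 5 is $0.75$. This is within the guaranteed $0.875$, although the optimum of $z_m$ for this instance is $0.65$.

## 5. Conclusions

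Monotony and quota are compatible with a running time polynomial in the length of the data. This remains true with the best worst-case bound on deviations, and with rates that vary over time, provided the ideal path can be evaluated in polynomial time. The version with varying rates leads to an approximation scheme for the total absolute and total squared deviations, for any number of variants.

These results do not give exact optima for individual instances. The sequences of Theorem 2 need not satisfy quota, and the exponent in its running time is large. We leave open whether $z_S$ admits a fully polynomial scheme when $V$ is not fixed, and whether an unbiased lottery over monotone quota sequences can be evaluated pointwise in polynomial time.

## References

BALINSKI, M.L. AND YOUNG, H.P., "The quota method of apportionment", *American Mathematical Monthly*, 82 (1975), 701-730.

BAUTISTA, J., COMPANYS, R. AND COROMINAS, A., "Modelling and solving the production rate variation problem (PRVP)", D.I.T. 94/19, Universitat Politècnica de Catalunya, 1994.

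BERTHÉ, V., CARTON, O., CHEVALLIER, N., STEINER, W. AND YASSAWI, R., "A dynamical view of Tijdeman's solution of the chairman assignment problem", arXiv:2405.08532, 2024.

BRAUNER, N. AND CRAMA, Y., "The maximum deviation just-in-time scheduling problem", *Discrete Applied Mathematics*, 134 (2004), 25-50.

BRAUNER, N., CRAMA, Y., GRIGORIEV, A. AND VAN DE KLUNDERT, J., "A framework for the complexity of high-multiplicity scheduling problems", *Journal of Combinatorial Optimization*, 9 (2005), 313-323.

CARTER, J.L. AND WEGMAN, M.N., "Universal classes of hash functions", *Journal of Computer and System Sciences*, 18 (1979), 143-154.

CEMBRANO, J., CORREA, J., SCHMIDT-KRAEPELIN, U., TSIGONIAS-DIMITRIADIS, A. AND VERDUGO, V., "New combinatorial insights for monotone apportionment", arXiv:2410.23869, 2024.

CHENG, Z. AND EPPSTEIN, D., "Linear-time algorithms for proportional apportionment", arXiv:1409.2603, 2014.

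EISENBRAND, F. AND ROTHVOSS, T., "Static-priority real-time scheduling: response time computation is NP-hard", *IEEE Real-Time Systems Symposium*, 2008.

GAREY, M.R., JOHNSON, D.S. AND STOCKMEYER, L., "Some simplified NP-complete graph problems", *Theoretical Computer Science*, 1 (1976), 237-267.

GÖLZ, P., PETERS, D. AND PROCACCIA, A.D., "In this apportionment lottery, the House always wins", arXiv:2202.11061, 2022.

IBARRA, O.H. AND KIM, C.E., "Fast approximation algorithms for the knapsack and sum of subset problems", *Journal of the ACM*, 22 (1975), 463-468.

KNUTH, D.E., "Two-way rounding", *SIAM Journal on Discrete Mathematics*, 8 (1995), 281-290.

KUBIAK, W. AND SETHI, S., "A note on 'Level schedules for mixed-model assembly lines in just-in-time production systems'", *Management Science*, 37 (1991), 121-122.

MEIJER, H.G., "On a distribution problem in finite sets", *Indagationes Mathematicae*, 35 (1973), 9-17.

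MILTENBURG, J., "Level schedules for mixed-model assembly lines in just-in-time production systems", *Management Science*, 35 (1989), 192-207.

STEINER, G. AND YEOMANS, S., "Level schedules for mixed-model, just-in-time processes", *Management Science*, 39 (1993), 728-735.

STILL, J.W., "A class of new methods for congressional apportionment", *SIAM Journal on Applied Mathematics*, 37 (1979), 401-418.

TIJDEMAN, R., "On a distribution problem in finite and countable sets", *Journal of Combinatorial Theory A*, 15 (1973), 129-137.

TIJDEMAN, R., "The chairman assignment problem", *Discrete Mathematics*, 32 (1980), 323-330.

## Appendix 1

**A greedy rule satisfies two nested families of constraints whenever (7) holds**

This is an elementary feasibility criterion of network flow type. Rounding along two orders at once was studied by Knuth (1995).

Let $l\le w$ be integer vectors. Consider finitely many constraints $Z_J\ge\alpha$ with nested sets $J$, and finitely many constraints $Z_I\le\beta$ with nested sets $I$. Sets may be repeated. Suppose that the bounds are integers, that each family contains $(\emptyset,0)$, and that every pair satisfies (7).

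Order the variants so that each $I$ is an initial segment. Start from $Z=l$ and treat the lower constraints in order of increasing $J$. While $Z_J<\alpha$, add a unit to the last variant of $J$ with $Z_i<w_i$.

Such a variant always exists, because (7) with $(\emptyset,0)$ as upper constraint gives $\alpha\le w_J$. The final vector therefore lies between $l$ and $w$ and satisfies all the lower constraints.

Now take an upper constraint $(I,\beta)$. If no variant of $I$ receives a unit, then $Z_I=l_I\le\beta$, by (7) with $(\emptyset,0)$ as lower constraint.

Otherwise, consider the moment just after the last addition to $I$, and let $(J,\alpha)$ be the constraint being treated. At that moment $Z_J\le\alpha$, and $Z=l$ outside $J$. Also $Z=w$ on $J\setminus I$, since these variants come after the one chosen. Hence

$$Z_I=Z_J-w_{J\setminus I}+l_{I\setminus J}\le\alpha-w_{J\setminus I}+l_{I\setminus J}\le\beta,$$

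and $Z_I$ does not change afterwards. ∎

## Appendix 2

**A plan with bounded deviations can be converted pointwise into a sequence, with the least possible change at every instant**

Let $y$ be a plan with $|y_i(h)-r_ih|\le B'$ for all $i,h$, where $B'$ is an integer. We construct a sequence $x$ such that

$$|x_i(h)-r_ih|<B'+1,\qquad\sum_i|x_i(h)-y_i(h)|=|E_y(h)| .$$

Computing $x(h)$ takes polynomially many operations and evaluations of $y$.

Extend $y$ to real $\sigma\in[0,U]$ by linear interpolation. Let $Q_i(\sigma,h)$ be the point of $[r_ih-B',\ r_ih+B']$ nearest to $y_i(\sigma)$, and put

$$\Phi(\sigma,h)=\sum_iQ_i(\sigma,h)-h .$$

Each $Q_i$ is continuous in $\sigma$ and nondecreasing in both arguments, and $Q_i(\sigma,h+1)-Q_i(\sigma,h)\le r_i$. Since $\sum_ir_i=1$, the function $\Phi$ is nondecreasing in $\sigma$ and nonincreasing in $h$. Furthermore $Q_i(0,h)\le r_ih\le Q_i(U,h)$, so $\Phi(0,h)\le0\le\Phi(U,h)$.

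Let $\sigma(h)$ be the least $\sigma$ with $\Phi(\sigma,h)\ge0$. Then $\Phi(\sigma(h),h)=0$, and $\sigma(h)$ is nondecreasing. The vectors $q(h)=Q(\sigma(h),h)$ are therefore nondecreasing and satisfy (1). They lie between $0$ and $u$, which forces $q(0)=0$ and $q(U)=u$.

To evaluate $q(h)$, find by binary search the least integer $j$ with $\Phi(j,h)\ge0$. If $j=0$, then $\sigma(h)=0$. Otherwise $\sigma(h)\in(j-1,j]$, where $\Phi(\cdot,h)$ is piecewise linear with at most $2V$ explicit breakpoints. Thus $q$ is an ideal path whose values are rationals of polynomial length, each computed with $O(\log U)$ evaluations of $y$.

Apply Theorem 1 to $q$. The resulting sequence has $|x_i(h)-q_i(h)|<1$, which gives the first claim.

For the second, note that $Q(h,h)=y(h)$. If $\sigma(h)\ge h$, then $q(h)\ge y(h)$, and so $x(h)\ge y(h)$ because both vectors are integral. If $\sigma(h)\le h$, then likewise $x(h)\le y(h)$. In either case

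$$\sum_i|x_i(h)-y_i(h)|=|h-y_{\mathcal V}(h)|=|E_y(h)|.\qquad ∎$$

## Appendix 3

**The Quota method is NP-hard to evaluate**

At instant $h$, the Quota method calls variant $i$ *eligible* if $x_i(h-1)<r_ih$. It gives the unit to an eligible variant with the greatest quotient $u_i/(x_i(h-1)+1)$. In particular, $x_i(h)\le\lceil r_ih\rceil$.

The following problem is NP-complete (Garey, Johnson and Stockmeyer, 1976). Given a graph with vertices $1,\dots,n$ and $\mu$ edges, and an integer $0\le\kappa\le\mu$, is there a two-colouring with at most $\kappa$ monochromatic edges?

Put

$$k=8\kappa+8,\qquad C=12\kappa+12,\qquad R=2C(n+1)+24\mu .$$

Create $k$ *small* variants of demand 1, and the following *large* variants:

- $C$ variants of demand $2R^j$, for each $j=0,\dots,n$;
- 8 variants of demand $R^j+R^{j'}+1$, for each edge $\{j,j'\}$;
- one variant of demand between $2$ and $2R^n+1$, chosen so that $2R^n$ divides $U$.

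This instance has polynomial length. We show that some small variant receives a unit by instant $U/2$ if and only if the colouring exists.

*Reformulation.* For $h\le U/2$, an eligible large variant has $x_i(h-1)+1\le\lceil u_i/2\rceil<u_i$. Its quotient exceeds 1, so it is preferred to every small variant. If a small variant is first served at $h\le U/2$, then no large variant is eligible at $h$, and hence

$$\sum_{i\text{ large}}\lceil r_ih\rceil\le h-1 .$$

Conversely, this inequality forces some small variant to have been served by $h$. Inequalities of this form, with general coefficients, underlie the hardness of response-time computation (Eisenbrand and Rothvoss, 2008).

Write $\sigma=h/U$ and $\langle\xi\rangle=\lceil\xi\rceil-\xi$. The question is now whether some multiple $\sigma$ of $1/U$ in $(0,1/2]$ satisfies

$$\sum_{i\text{ large}}\langle u_i\sigma\rangle\le k\sigma-1. \tag{13}$$

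For any $\sigma\in(0,1/2]$, put $\eta_j=\langle2R^j\sigma\rangle/2$, and define $b_j\in\{0,1\}$ by $R^j\sigma+\eta_j\equiv b_j/2\pmod1$. Note that $b_0=1$. If every $\eta_j<1/6$, then

$$\big\langle(R^j+R^{j'}+1)\sigma\big\rangle=\eta_j+\eta_{j'}+\eta_0+\begin{cases}1/2&\text{if }b_j=b_{j'},\\0&\text{otherwise.}\end{cases} \tag{14}$$

*From (13) to a colouring.* The right-hand side of (13) is at most $4\kappa+3$. Hence $2C\eta_j\le4\kappa+3$, and so $\eta_j<1/6$ for all $j$. By (14), every monochromatic edge of the colouring $b_1,\dots,b_n$ contributes at least 4 to the left-hand side. There are thus at most $\kappa$ such edges.

*From a colouring to (13).* Given a colouring $b_1,\dots,b_n$ with at most $\kappa$ monochromatic edges, take

$$\sigma=\frac12\Big(1-\sum_{j=1}^nb_jR^{-j}\Big).$$

This is a multiple of $1/U$ in $(0,1/2]$. Since $R$ is even, it yields the given $b_j$, with

$$\eta_j=\frac12\sum_{j'>j}b_{j'}R^{j-j'}\le\frac1R<\frac16 .$$

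By (14), and counting at most 1 for the last variant, the left-hand side of (13) is at most

$$\frac{2C(n+1)+24\mu}{R}+4\kappa+1=4\kappa+2 .$$

The right-hand side is $k/2-k\eta_0-1\ge4\kappa+2$, because $k\le R$. Hence (13) holds, and Theorem 3 follows. ∎
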